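# Relaxation beyond reflection for the variational inequality problem over the solution set of the split variational inequality and fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-adaptive algorithm of Anh solves a strongly monotone variational inequality over the solution set $\Omega$ of a split variational inequality and fixed point problem with a $\gamma$-demicontractive mapping. Its relaxation parameter is required to stay below $1-\gamma$, the value at which the step becomes a reflection. We ask which sets $\Omega$ allow larger values. We work under a regularity assumption, which follows from a global error bound and is automatic for finite-dimensional minimum-norm problems with a demi-closed mapping. Convergence for all such problems with solution set $\Omega$ persists beyond $1-\gamma$ if and only if the recession cone of $\Omega$ is generating. It persists for arbitrarily large parameters if and only if this cone is obtuse. We bound the critical parameter on both sides by the maximal angle of the dual cone, and show that both bounds are attained. The same two characterizations hold for weak convergence of the Mann iteration, where demi-closedness suffices.

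*Key words and phrases:* split variational inequality and fixed point problem, demicontractive mapping, over-relaxation, recession cone.

*2020 Mathematics Subject Classification:* 49J40, 47J25, 90C33, 46B40.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ be nonempty, closed and convex. Given $F:\mathcal H_1\to\mathcal H_1$, write $\mathrm{Sol}(C,F)$ for the set of $p\in C$ such that $\langle F(p),x-p\rangle\ge0$ for all $x\in C$. Given also $T:\mathcal H_2\to\mathcal H_2$, the Split Variational Inequality and Fixed Point Problem (SVIFPP) asks for a point of

$$\Omega=\mathrm{Sol}(C,F)\cap D,\qquad D=\{x: A(x)\in \mathrm{Fix}(T)\}.\tag{1.1}$$

Hai et al. [8] selected one solution by means of a strongly monotone mapping $S$:

$$\text{Find }x^*\in\Omega\text{ such that }\langle S(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1.2}$$

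For pseudomonotone $F$ and $\gamma$-demicontractive $T$, Anh [2] combined Tseng's method [16] with a step size of the type introduced in [12]:

$$\begin{cases}u^n=A(x^n),\quad v^n=T(u^n),\\ y^n=x^n+\delta_nA^*(v^n-u^n),\\ z^n=P_C(y^n-\mu_nF(y^n)),\\ t^n=z^n-\mu_n(F(z^n)-F(y^n)),\\ x^{n+1}=t^n-\varepsilon_nS(t^n),\end{cases}\tag{1.3}$$

where

$$\delta_n=\frac{\rho_n\|v^n-u^n\|^2}{\|A^*(v^n-u^n)\|^2},\qquad \mu_{n+1}=\min\Big\{\frac{\mu\|y^n-z^n\|}{\|F(y^n)-F(z^n)\|},\mu_n\Big\}.\tag{1.4}$$

If the corresponding denominator vanishes, one takes $\delta_n=0$ or $\mu_{n+1}=\mu_n$.

Strong convergence is proved in [2] for $\{\rho_n\}\subset[a,b]\subset(0,1-\gamma)$. However, the experiment in [2, Example 4.1] has $\gamma=1/3$ and uses $\rho_n=0.99$. This lies well outside the proved range $(0,2/3)$, and the reported iterates still approach the solution. This raises the question: *for which solution sets can the bound $1-\gamma$ be exceeded, and by how much?*

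The point $y^n$ is a relaxed projection of $x^n$ onto a half-space containing $D$, with relaxation factor $\lambda_n=2\rho_n/(1-\gamma)$. So the bound is the familiar restriction $\lambda_n<2$, and beyond it a step can increase the distance to a solution.

The relaxation method for linear inequalities was studied for $\lambda\le2$ by Motzkin and Schoenberg [14] and by Goffin [7]. Goffin used inscribed circular cones and obtuse cones to obtain finite termination in this range, and his is the closest geometric analysis that we know. More recent methods take longer steps but compensate for them. In [4], two relaxation factors have product less than $4$ and the composed step is relaxed once more. In [5], the factors are random and the Fejér inequality holds in conditional expectation. The methods discussed in [11] control an additive overshoot by a separate parameter sequence.

We leave (1.3) unchanged and allow $\lambda_n>2$ at every iteration. Let $K$ be the recession cone of $\Omega$, let $K^+$ be its dual cone, and put

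$$c=c(\Omega)=\sup\{-\langle m,m'\rangle: m,m'\in K^+,\ \|m\|,\|m'\|\le1\}\in[0,1].\tag{1.5}$$

If $c>0$, then $\arccos(-c)$ is the maximal angle of $K^+$ in the sense of [10]. Let $\rho^*(\Omega)$ be the critical relaxation parameter over all problems that have solution set $\Omega$ and satisfy assumptions $(A_1)$–$(A_4)$ of Section 3, the last of which is a regularity condition. We prove that

$$\frac{1+c}{2c}\ \le\ \frac{\rho^*(\Omega)}{1-\gamma}\ \le\ \frac{1+\sqrt{1-c^2}}{c^2},\tag{1.6}$$

where both bounds are $+\infty$ if $c=0$. Each bound is attained for every $c\in(0,1)$. In particular, $\rho^*(\Omega)>1-\gamma$ exactly when $K-K=\mathcal H_1$, and $\rho^*(\Omega)=\infty$ exactly when $K^+\subset K$. No interior point is required.

Section 2 contains the estimate that replaces Fejér monotonicity. Section 3 proves convergence, divergence and (1.6). Section 4 explains the experiment in [2], shows that the lower bound is attained, and shows that regularity cannot be replaced by demi-closedness.

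## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. The recession cone of a nonempty closed convex set $\Omega$ is $\mathrm{rec}\,\Omega=\{d:\Omega+sd\subset\Omega\ \forall s\ge0\}$. The dual of a closed convex cone $K$ is $K^+=\{m:\langle m,d\rangle\ge0\ \forall d\in K\}$. We call $K$ *generating* if $K-K=\mathcal H$, and *obtuse* if $K^+\subset K$.

**Definition 2.1.** (i) $F$ is *pseudomonotone on $C$* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in C$.

(ii) $T$ is *$\gamma$-demicontractive*, where $\gamma\in[0,1)$, if $\mathrm{Fix}(T)\neq\emptyset$ and

$$\langle T(x)-x,p-x\rangle\ge\frac{1-\gamma}{2}\|T(x)-x\|^2\quad\forall x,\ \forall p\in\mathrm{Fix}(T).\tag{2.1}$$

(iii) $T$ is *demi-closed at zero* if $x^k\rightharpoonup x$ and $T(x^k)-x^k\to0$ imply $T(x)=x$.

Inequality (2.1) is equivalent to $\|T(x)-p\|^2\le\|x-p\|^2+\gamma\|T(x)-x\|^2$.

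The next notion is modelled on bounded regularity [3]. Define the residual

$$r(x)=\|x-P_C(x-F(x))\|+\|T(A(x))-A(x)\|.$$

**Definition 2.2.** The SVIFPP is *regular on $B\subset\mathcal H_1$* if, for every sequence $\{x^k\}\subset B$,

$$\frac{r(x^k)}{1+\|x^k\|}\to0\quad\Longrightarrow\quad\frac{\mathrm{dist}(x^k,\Omega)}{1+\|x^k\|}\to0.$$

It is *boundedly regular* if it is regular on every bounded set.

An error bound $\mathrm{dist}(\cdot,\Omega)\le \mathrm{const}\cdot r$ gives regularity on $\mathcal H_1$. If $\dim\mathcal H_1<\infty$, $F$ is continuous and $T$ is demi-closed at zero, then bounded regularity follows by passing to convergent subsequences.

**Lemma 2.1** (see [2, proof of Theorem 3.1, Steps 1 and 3]). *Let $F$ be pseudomonotone on $C$ and $L$-Lipschitz continuous, and let $\mu_0>0$, $\mu\in(0,1)$. Given any sequence $\{y^n\}$, define $z^n,t^n,\mu_n$ by (1.3)–(1.4). Then $\mu_n\ge\min\{\mu/L,\mu_0\}$, and there is $n_0$ such that*

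$$\|t^n-p\|^2\le\|y^n-p\|^2-\frac{1-\mu^2}{2}\|y^n-z^n\|^2\quad\forall n\ge n_0,\ \forall p\in\mathrm{Sol}(C,F).\tag{2.2}$$

The argument in [2] uses only that $p\in\mathrm{Sol}(C,F)$, and does not depend on how $y^n$ is produced.

**Lemma 2.2** (Krein, Andô; see [1]). *A closed convex cone $K\subset\mathcal H$ is generating if and only if there is $M>0$ such that $\|m\|\le M\|m+m'\|$ for all $m,m'\in K^+$.*

**Definition 2.3.** For closed convex cones $K$ and $N$ with $N\subset K^+$, put

$$\alpha=\inf\Big\{\Big\|w+\sum_ig_i\Big\|^2: w\in K^+,\ g_i\in N,\ \sum_i\|g_i\|^2=1\Big\},$$

$$\theta=\sup\big\{\vartheta\in[0,\pi/4]:\exists d\in K,\ \|d\|\le1,\ \langle g,d\rangle\ge\|g\|\sin\vartheta\ \ \forall g\in N\big\}.$$

The sums are finite, and $\alpha=1$ if $N=\{0\}$. We set $\omega(K,N)=\max\{\alpha,\sin2\theta\}\in[0,1]$.

The next lemma is our main tool. As in the perceptron argument [15], it compares the growth of the norm with the accumulated displacement.

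**Lemma 2.3.** *Let $\beta<\omega(K,N)$. There is $M\ge1$ with the following property. Let $\xi_0,\dots,\xi_J\in\mathcal H$, and suppose that each increment $\xi_{j+1}-\xi_j$ is assigned one of three types:*

*(I) a vector $g\in N$ with $\|\xi_j+g\|^2\le\|\xi_j\|^2+\beta\|g\|^2$;*

*(II) a vector $w\in K^+$ with $\|\xi_j+w\|\le\|\xi_j\|$;*

*(III) an arbitrary vector $e$.*

*Put $\Delta=\|\xi_0\|+\sum\|e\|$. Then $\max_j\|\xi_j\|\le M\Delta$ and $\sum\|g\|^2\le M^2\Delta^2$.*

**Proof.** Let $R=\max_j\|\xi_j\|$, and let $E_j$ be the sum of $\|g\|^2$ over the type (I) increments preceding $\xi_j$. An increment of type (III) raises the squared norm by at most $2R\|e\|$. Hence

$$\|\xi_j\|^2\le\beta E_j+2R\Delta.\tag{2.3}$$

*Case 1: $\beta<0$.* Then (2.3) gives $R\le2\Delta$ and $|\beta|E_J\le4\Delta^2$.

*Case 2: $0\le\beta<\alpha$.* The increments of types (I) and (II) preceding $\xi_j$ have a sum of norm at most $R+\Delta$. Thus $\alpha E_j\le(R+\Delta)^2$, and (2.3) gives

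$$R^2\le\frac\beta\alpha(R+\Delta)^2+2R\Delta.$$

Since $\beta/\alpha<1$, both assertions follow.

*Case 3: $0\le\beta<\sin2\theta$ and $N\ne\{0\}$.* After enlarging $\beta$, we may write $\beta=\sin2\theta_0$ with $0<\theta_0<\theta$. Choose $\theta_1\in(\theta_0,\theta)$ and a unit vector $d\in K$ with $\langle g,d\rangle\ge\|g\|\sin\theta_1$ on $N$. Define

$$k=\frac{\beta}{(1-\beta)\sin(\theta_1-\theta_0)},\qquad f(\tau)=\begin{cases}1-k\tau,&\tau\le0,\\ e^{-k\tau},&\tau\ge0,\end{cases}$$

$$V(\xi)=\|\xi\|\,f\Big(\frac{\langle\xi,d\rangle}{\|\xi\|}\Big),\qquad V(0)=0.$$

Regard $V$ as a function of the two variables $\|\xi\|$ and $\langle\xi,d\rangle$. Its partial derivatives are $f-\tau f'\in(0,1]$ and $f'\in[-k,0)$. Hence $V$ is $(1+k)$-Lipschitz continuous. Also $V(\xi)\ge e^{-k}\|\xi\|$.

We claim that increments of types (I) and (II) do not increase $V$. They do not decrease $\langle\xi,d\rangle$, so it suffices to treat an increment $g$ of type (I) with

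$$R_1:=\|\xi+g\|>R_0:=\|\xi\|.$$

Write $m=g/\|g\|$, $\xi=-\ell_0m+\xi_\perp$ and $\xi+g=\ell_1m+\xi_\perp$, where $\xi_\perp\perp m$. Then $\ell_0+\ell_1=\|g\|$ and $0<\ell_1-\ell_0\le\beta(\ell_0+\ell_1)$. In particular $\ell_0>0$, and

$$R_1-R_0\le\ell_1-\ell_0\le\beta\|g\|\le\frac{2\beta\ell_0}{1-\beta}.\tag{2.4}$$

Define $0<\psi_0\le\psi_1\le\pi/2$ by $\ell_i=R_i\sin\psi_i$ and $\|\xi_\perp\|=R_i\cos\psi_i$. Since $R_0R_1\sin(\psi_1\pm\psi_0)=(\ell_1\pm\ell_0)\|\xi_\perp\|$, we have $\sin(\psi_1-\psi_0)\le\beta$. Therefore $\psi_1-\psi_0\le2\theta_0$.

Let $\langle m,d\rangle=\sin\varphi$ with $\varphi\in[\theta_1,\pi/2]$. Put $\tau_0=\langle\xi,d\rangle/R_0$ and $\tau_1=\langle\xi+g,d\rangle/R_1$. From $\langle\xi_\perp,d\rangle\le\|\xi_\perp\|\cos\varphi$ we obtain

$$\begin{aligned}\tau_1-\tau_0&\ge(\sin\psi_0+\sin\psi_1)\sin\varphi-(\cos\psi_0-\cos\psi_1)\cos\varphi\\&=2\sin\frac{\psi_0+\psi_1}{2}\,\sin\Big(\varphi-\frac{\psi_1-\psi_0}{2}\Big)\\&\ge2\sin\psi_0\,\sin(\theta_1-\theta_0).\end{aligned}$$

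Together with (2.4), this gives $R_1/R_0\le1+k(\tau_1-\tau_0)$.

If $\tau_1\ge0$, then $f(\tau_0)/f(\tau_1)$ equals $e^{k(\tau_1-\tau_0)}$ or $(1-k\tau_0)e^{k\tau_1}$, according to the sign of $\tau_0$. In either case it is at least $1+k(\tau_1-\tau_0)$, so $V(\xi+g)\le V(\xi)$. If $\tau_1<0$, then also $\tau_0<0$, and

$$V(\xi+g)-V(\xi)=R_1-R_0-k\langle g,d\rangle\le(\beta-k\sin\theta_1)\|g\|\le0.$$

This proves the claim, and so $R\le e^k(1+k)\Delta$. Summing the inner products of all increments with $d$ gives $\sin\theta_1\sum\|g\|\le R+\Delta$, which bounds $\sum\|g\|^2$. ■

The last lemma constructs the mappings used in our divergence results.

**Lemma 2.4.** *Let $\Omega\subset\mathcal H$ be nonempty, closed and convex, and let $\gamma\in[0,1)$. Let $\|x^n\|\to\infty$, and let $H_n\supset\Omega$ be closed half-spaces such that $H_n=H_k$ whenever $x^n=x^k$. Suppose that, for some $\chi\in(0,1)$,*

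$$\mathrm{dist}(x^n,H_n)>\chi\,\mathrm{dist}(x^n,\Omega)\quad\forall n.$$

*Then there is a continuous $\gamma$-demicontractive $T:\mathcal H\to\mathcal H$ with $\mathrm{Fix}(T)=\Omega$ such that*

$$\|T(x)-x\|\ge\chi^2\mathrm{dist}(x,\Omega)\quad\forall x,\qquad T(x^n)=x^n+\frac{2}{1-\gamma}\big(P_{H_n}(x^n)-x^n\big).$$

*In particular, $T$ is demi-closed at zero.*

**Proof.** Surround the distinct points $x^n$ by disjoint balls of radius at most $1$ on which the strict inequality persists. This family is locally finite. Choose continuous functions $\phi_n$ with values in $[0,1]$, supported in these balls, with $\phi_n(x^n)=1$. Put $U=\phi_nP_{H_n}+(1-\phi_n)P_\Omega$ on the ball around $x^n$, and $U=P_\Omega$ elsewhere.

Each of these projections satisfies $\langle P(x)-x,p-x\rangle\ge\|P(x)-x\|^2$ for $p\in\Omega$. Taking convex combinations,

$$\langle U(x)-x,p-x\rangle\ge\max\big\{\|U(x)-x\|^2,\ \chi^2\mathrm{dist}(x,\Omega)^2\big\}.$$

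The choice $p=P_\Omega(x)$ gives $\chi^2\mathrm{dist}(x,\Omega)\le\|U(x)-x\|\le\mathrm{dist}(x,\Omega)$. Hence $T=I+\frac2{1-\gamma}(U-I)$ has the required properties. ■

## 3. The algorithm and convergence analysis

We use the following assumptions.

$(A_1)$: $S$ is $\eta$-strongly monotone and $\kappa$-Lipschitz continuous.

$(A_2)$: $F$ is $L$-Lipschitz continuous, and pseudomonotone on $C$.

$(A_3)$: $T$ is $\gamma$-demicontractive and $\Omega\neq\emptyset$.

$(A_4)$: Either the SVIFPP is regular on $\mathcal H_1$, or it is boundedly regular and $S(x)=\sigma(x-\bar x)$ for some $\sigma>0$ and $\bar x\in\mathcal H_1$.

The set $D$ is closed and convex by (2.1), and so is $\mathrm{Sol}(C,F)$ by Minty's lemma. Hence (1.2) has a unique solution $x^*$. Put

$$K=\mathrm{rec}\,\Omega,\qquad N=(\mathrm{rec}\,D)^+\subset K^+,\qquad\omega=\omega(K,N).$$

The following is the algorithm of [2] with the restriction $b<1-\gamma$ removed.

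**Algorithm 3.1.**

**Step 0.** Take $\mu_0>0$, $\mu\in(0,1)$ and $\{\rho_n\}\subset[a,b]\subset(0,\infty)$. Take $\{\varepsilon_n\}\subset(0,1)$ with $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$.

**Step 1.** Pick $x^0\in\mathcal H_1$.

**Step 2.** For $n=0,1,\dots$, compute $x^{n+1}$ by (1.3)–(1.4).

**Theorem 3.1.** *Suppose that $(A_1)$–$(A_4)$ hold and that*

$$b(1-\omega)<1-\gamma.\tag{3.1}$$

*Then the iterates of Algorithm 3.1 converge strongly to $x^*$.*

**Proof.** Put $\beta=1-(1-\gamma)/b$, so that $\beta<\omega$, and take $M$ from Lemma 2.3. Write $g^n=y^n-x^n$ and $w^n=t^n-y^n$. The constants $M_1,M_2,\dots$ below depend neither on the indices nor on the auxiliary number $h$.

**Step 1.** *For $n\ge n_0$ and $p\in\Omega$, the increment from $x^n-p$ to $y^n-p$ has type (I), and the increment from $y^n-p$ to $t^n-p$ has type (II).*

By (2.1), for $p\in D$,

$$\langle A^*(v^n-u^n),p-x^n\rangle\ge\frac{1-\gamma}2\|v^n-u^n\|^2.$$

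In particular, $A^*(v^n-u^n)=0$ only if $v^n=u^n$. Since $\|g^n\|^2=\delta_n\rho_n\|v^n-u^n\|^2$, we get $\langle g^n,p-x^n\rangle\ge\frac{1-\gamma}{2b}\|g^n\|^2$. Equivalently,

$$\|y^n-p\|^2\le\|x^n-p\|^2+\beta\|g^n\|^2\quad\forall p\in D.\tag{3.2}$$

Replace $p$ by $p+sd$ with $d\in\mathrm{rec}\,D$ and let $s\to\infty$. This shows that $g^n\in N$. The same substitution in (2.2), with $p\in\Omega$ and $d\in K$, shows that $w^n\in K^+$.

**Step 2.** *Estimates on a block of iterations.*

Let $n>m\ge n_0$ and $p\in\Omega$, and put

$$\Delta=\|x^m-p\|+\sum_{k=m}^{n-1}\varepsilon_k\|S(t^k)\|.$$

Treat the vectors $-\varepsilon_kS(t^k)$ as increments of type (III). Lemma 2.3 gives

$$\|x^k-p\|,\ \|t^k-p\|,\ \|x^{k+1}-p\|\le M\Delta\quad(m\le k<n),\qquad\sum_{k=m}^{n-1}\|g^k\|^2\le M^2\Delta^2.\tag{3.3}$$

Now sum (2.2), (3.2) and the inequality $\|x^{k+1}-p\|^2\le\|t^k-p\|^2+2M\Delta\varepsilon_k\|S(t^k)\|$. This gives

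$$\frac{1-\mu^2}{2}\sum_{k=m}^{n-1}\|y^k-z^k\|^2\le(M^2+2M)\Delta^2.$$

By (1.4), $a\|v^k-u^k\|\le\|A\|\|g^k\|$. The standard comparison of projection residuals gives

$$\|y^k-P_C(y^k-F(y^k))\|\le\max\{1,1/\mu_k\}\|y^k-z^k\|.$$

Since $I-P_C(I-F)$ is Lipschitz continuous and $\inf\mu_k>0$, we conclude that

$$\sum_{k=m}^{n-1}r(x^k)^2\le M_1\Delta^2.\tag{3.4}$$

Next, let $0<h\le\min\{1,1/(6M\kappa)\}$ and suppose that $\sum_{k=m}^{n-1}\varepsilon_k\le3h$. By (3.3) with $p=x^*$, the number $Q=\max_{m\le k<n}\|S(t^k)\|$ satisfies

$$Q\le\|S(x^*)\|+\kappa M\big(\|x^m-x^*\|+3hQ\big).$$

Hence

$$Q\le M_2(1+\|x^m-x^*\|).\tag{3.5}$$

**Step 3.** *The SVIFPP is regular on $\{x^n:n\ge0\}$.*

By $(A_4)$, it suffices to prove that $\{x^n\}$ is bounded when $S(x)=\sigma(x-\bar x)$. Choose $m\ge n_0$ with $\sigma\varepsilon_k<1$ for $k\ge m$, and put $\pi_n=\prod_{k=m}^{n-1}(1-\sigma\varepsilon_k)$. Then

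$$\frac{x^{n+1}-x^*}{\pi_{n+1}}=\frac{t^n-x^*}{\pi_n}+\Big(\frac1{\pi_{n+1}}-\frac1{\pi_n}\Big)(\bar x-x^*).$$

Types (I) and (II) are invariant under positive scaling. So Lemma 2.3 applies to the vectors $x^n-x^*$, $y^n-x^*$, $t^n-x^*$ divided by $\pi_n$, and yields

$$\|x^n-x^*\|\le M\big(\pi_n\|x^m-x^*\|+(1-\pi_n)\|\bar x-x^*\|\big).$$

**Step 4.** *Choice of blocks with nearly feasible endpoints.*

Fix $h$ as in Step 2, and take $m_0\ge n_0$ with $\varepsilon_k\le h$ for $k\ge m_0$. Given $m_i$, let

$$I_i=\Big\{n>m_i:\ h\le\sum_{k=m_i}^{n-1}\varepsilon_k\le2h\Big\}.$$

This set is finite and nonempty. Choose $m_{i+1}\in I_i$ minimizing $r(x^n)$ over $I_i$. Since $\varepsilon_k\to0$, we have $|I_i|\to\infty$. Put

$$X_i=\|x^{m_i}-x^*\|,\qquad Y_i=\mathrm{dist}(x^{m_i},\Omega).$$

Apply (3.3)–(3.5) with $p=x^*$, $m=m_i$ and $n=1+\max I_i$. We obtain

$$X_{i+1}\le M_3(1+X_i),\qquad r(x^{m_{i+1}})\le M_3|I_i|^{-1/2}(1+X_i).$$

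It follows that

$$\frac{Y_{i+1}}{1+X_i}\to0.\tag{3.6}$$

Indeed, suppose that this ratio is bounded away from zero along a subsequence. Since $Y_{i+1}\le X_{i+1}\le M_3(1+X_i)$, the numbers $1+X_i$ and $1+\|x^{m_{i+1}}\|$ are comparable along it. This contradicts Step 3.

**Step 5.** *Convergence.*

Put $p_i=P_\Omega(x^{m_i})$ and $\Delta_i=Y_i+2hM_2(1+X_i)$. By (3.3) and (3.5), both $x^{m_i}$ and $t^k$, for $m_i\le k<m_{i+1}$, lie within $M\Delta_i$ of $p_i$. Strong monotonicity and $\langle S(x^*),p_i-x^*\rangle\ge0$ give

$$\begin{aligned}\langle S(t^k),t^k-x^*\rangle&\ge\eta\|t^k-x^*\|^2+\langle S(x^*),t^k-p_i\rangle\\&\ge\eta\big(\tfrac12X_i^2-4M^2\Delta_i^2\big)-M\|S(x^*)\|\Delta_i.\end{aligned}$$

By (2.2) and (3.2),

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\|g^k\|^2-2\varepsilon_k\langle S(t^k),t^k-x^*\rangle+\varepsilon_k^2\|S(t^k)\|^2.$$

Over the block we have $h\le\sum\varepsilon_k\le2h$, $\sum\|g^k\|^2\le M^2\Delta_i^2$ and $\sum\varepsilon_k^2\|S(t^k)\|^2\le\Delta_i^2$. Summing, and using $h\Delta_i\le h^2+\Delta_i^2$, we get

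$$X_{i+1}^2\le(1-\eta h)X_i^2+M_4\big(Y_i^2+h^2(1+X_i^2)\big).$$

Assume also that $\eta h\le1$ and $6M_4h\le\eta$. By (3.6), $Y_{i+1}^2\le h^2(1+X_i^2)$ for large $i$. For such $i$, the quantity $W_i=X_i^2+2M_4Y_i^2$ satisfies

$$\begin{aligned}W_{i+1}&\le(1-\eta h+3M_4h^2)X_i^2+M_4Y_i^2+3M_4h^2\\&\le\Big(1-\frac{\eta h}2\Big)W_i+3M_4h^2.\end{aligned}$$

Hence $\limsup X_i^2\le6M_4h/\eta$. For $m_i\le n\le m_{i+1}$, (3.3) and (3.5) give

$$\|x^n-x^*\|\le M\big(X_i+2hM_2(1+X_i)\big).$$

Therefore $\limsup\|x^n-x^*\|\le M_5\sqrt h$. Letting $h\to0$ completes the proof. ■

**Remark 3.1.** For $\omega=0$, condition (3.1) is the parameter range of [2]. For $\omega=1$, it is no restriction, and the algorithm can be run without knowing $\gamma$. Assumption $(A_4)$ replaces the demi-closedness and weak continuity hypotheses of [2]. Example 4.4 shows that those hypotheses are not sufficient in the larger range.

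For the converse, take $\mathcal H_1=\mathcal H_2=C=\mathcal H$, $A=S=I$, $F=0$ and $\rho_n=\rho$. Then (1.3) becomes

$$x^{n+1}=(1-\varepsilon_n)\big(x^n+\rho(T(x^n)-x^n)\big).\tag{3.7}$$

The orbit below alternates between two half-spaces. For a planar wedge and $\varepsilon_n=0$, it is the time reversal of inelastic collapse in a wedge billiard, for which the corresponding threshold is known [6].

**Theorem 3.2.** *Let $\Omega\subset\mathcal H$ be nonempty, closed and convex, with $c=c(\Omega)>0$. Let $\gamma\in[0,1)$, let $\{\varepsilon_n\}\subset[0,1)$ tend to $0$, and suppose that*

$$\rho\big(1-\sqrt{1-c^2}\big)>1-\gamma.$$

*Then there are a continuous $\gamma$-demicontractive mapping $T$ and a point $x^0$ such that $\mathrm{Fix}(T)=\Omega$, $\mathrm{dist}(x,\Omega)\le\mathrm{const}\cdot\|T(x)-x\|$ for all $x$, and the sequence (3.7) satisfies $\|x^n\|\to\infty$.*

**Proof.** Put $\lambda=2\rho/(1-\gamma)$. The hypothesis gives $\lambda>2$ and $\lambda^2c^2>4(\lambda-1)$.

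The vectors $m$ with $\inf_\Omega\langle m,\cdot\rangle>-\infty$ form a convex cone whose dual is $K=\mathrm{rec}\,\Omega$, so they are dense in $K^+$. We can therefore choose half-spaces

$$H_j=\{x:\langle m_j,x\rangle\ge\ell_j\}\supset\Omega,\qquad\|m_j\|=1,\quad j=0,1,$$

such that $\zeta=-\frac\lambda2\langle m_0,m_1\rangle$ satisfies $\zeta>\sqrt{\lambda-1}>1$. Read the indices of $m_j,\ell_j,H_j$ modulo $2$. Starting from $x^0=-sm_0$, define

$$a_n=\ell_n-\langle m_n,x^n\rangle,\qquad b_n=\langle m_{n+1},x^n\rangle-\ell_{n+1},\qquad x^{n+1}=(1-\varepsilon_n)(x^n+\lambda a_nm_n).$$

Then

$$a_{n+1}=(1-\varepsilon_n)(2\zeta a_n-b_n)+\varepsilon_n\ell_{n+1},\qquad b_{n+1}=(1-\varepsilon_n)(\lambda-1)a_n-\varepsilon_n\ell_n.$$

Fix $\zeta_1\in(1,\zeta)$. Since $\zeta^2>\lambda-1$ and $\inf(1-\varepsilon_n)>0$, there is $a_*>0$ such that $a_n\ge a_*$ and $0<b_n\le\zeta a_n$ imply

$$a_{n+1}\ge(1-\varepsilon_n)\zeta_1a_n,\qquad 0<b_{n+1}\le\zeta a_{n+1}.\tag{3.8}$$

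The products $\prod_{k<n}\big((1-\varepsilon_k)\zeta_1\big)$ tend to infinity, so they have a positive lower bound. For large $s$, the number $a_0$ is large and $0<b_0\le\zeta a_0$. By induction, (3.8) then holds for all $n$.

Thus $a_n=\mathrm{dist}(x^n,H_n)$ eventually grows at least geometrically, and $\|x^n\|\to\infty$. Also

$$\|x^n\|\le\|x^0\|+\lambda\sum_{k<n}a_k=O(a_n),$$

so $\mathrm{dist}(x^n,\Omega)=O(a_n)$. Finally, $x^n\in H_{n+1}\setminus H_n$, so equal iterates have indices of equal parity. Lemma 2.4 now provides $T$. ■

Fix $\gamma$ and a nonempty closed convex set $\Omega\subset\mathcal H_1$. We define $\rho^*(\Omega)$ as the supremum of those $b$ for which Algorithm 3.1 converges strongly to the solution of (1.2) for all data satisfying $(A_1)$–$(A_4)$ with solution set $\Omega$, all starting points and all choices of the remaining parameters.

**Corollary 3.1.** *The bounds (1.6) hold. Moreover, with $K=\mathrm{rec}\,\Omega$:*

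*(i) $\rho^*(\Omega)>1-\gamma$ if and only if $K$ is generating. Otherwise $\rho^*(\Omega)=1-\gamma$.*

*(ii) $\rho^*(\Omega)=\infty$ if and only if $K$ is obtuse.*

*(iii) If $K$ is invariant under $x\mapsto2\langle x,d\rangle d-x$ for some unit vector $d\in K$, then the upper bound in (1.6) is an equality.*

**Proof.** The upper bound follows from Theorem 3.2, whose error bound gives $(A_4)$.

For the lower bound, (1.5) implies

$$(1-c)\|m-m'\|^2\le(1+c)\|m+m'\|^2\quad\forall m,m'\in K^+.$$

Take finitely many $m_i\in K^+$ and any choice of signs. Grouping the terms by sign gives $(1-c)\|\sum\pm m_i\|^2\le(1+c)\|\sum m_i\|^2$. The usual averaging over all signs yields

$$(1-c)\sum\|m_i\|^2\le(1+c)\Big\|\sum m_i\Big\|^2.$$

Hence $\alpha\ge(1-c)/(1+c)$ for every $N\subset K^+$, and Theorem 3.1 gives the lower bound.

(i) By (1.6), $\rho^*(\Omega)=1-\gamma$ if $c=1$, and $\rho^*(\Omega)>1-\gamma$ if $c<1$. If $c<1$, then $\|m+m'\|^2\ge(1-c)\|m\|^2$ on $K^+$, so $K$ is generating by Lemma 2.2. Conversely, the inequality of Lemma 2.2 applied to unit vectors gives $c<1$.

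(ii) By (1.6), $\rho^*(\Omega)=\infty$ exactly when $c=0$, that is, when $K^+\subset K^{++}=K$.

(iii) The cone $K^+$ has the same symmetry. Applying (1.5) to a unit vector $m\in K^+$ and its image gives $2\langle m,d\rangle^2-1\ge-c$. Since $d\in K$, it follows that $\langle m,d\rangle\ge\sqrt{(1-c)/2}$. Thus $\sin2\theta\ge\sqrt{1-c^2}$, and Theorem 3.1 applies. ■

For instance, if $K$ is a circular cone of half-angle $\vartheta<\pi/4$ in dimension at least two, then $c=\cos2\vartheta$ and

$$\rho^*(\Omega)=\frac{1-\gamma}{1-\sin2\vartheta}.$$

The cone of nonnegative functions in $L^2(0,1)$ has empty interior, but it is obtuse, so $\rho^*=\infty$.

For the Mann iteration no regularity is needed. The next result extends the classical range $b<1-\gamma$ of [9, 13].

**Corollary 3.2.** *Let $T:\mathcal H\to\mathcal H$ be $\gamma$-demicontractive and demi-closed at zero, and let $K=\mathrm{rec}\,\mathrm{Fix}(T)$. If $\{\rho_n\}\subset[a,b]\subset(0,\infty)$ and $b(1-\omega(K,K^+))<1-\gamma$, then*

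$$x^{n+1}=x^n+\rho_n(T(x^n)-x^n)$$

*converges weakly to a fixed point. The critical parameter for weak convergence, over all such $T$ with $\mathrm{Fix}(T)=\Omega$, satisfies all conclusions of Corollary 3.1.*

**Proof.** By Step 1 of Theorem 3.1 with $A=I$, every increment has type (I). Lemma 2.3 gives $\sum\|x^{n+1}-x^n\|^2<\infty$. Hence $T(x^n)-x^n\to0$, and by (3.2), $\|x^n-p\|$ converges for every fixed point $p$. Demi-closedness and Opial's lemma give weak convergence. For the last assertion, repeat the proof of Corollary 3.1, using Theorem 3.2 with $\varepsilon_n=0$. ■

## 4. Illustrations

All computations in this section are exact.

**Example 4.1** (the experiment in [2]). In [2, Example 4.1], $\mathcal H_1=\mathbb R^4$, $S=I$, $T$ is continuous, $\gamma=1/3$, and

$$\mathrm{Sol}(C,F)=\{x:12x_1-4x_2+4x_3-4x_4=9\},\qquad D=\{x:x_1+x_3+x_4\le0\}.$$

The second alternative in $(A_4)$ holds. The cone $N$ is the ray through $m=-(1,0,1,1)^T/\sqrt3$. The unit vector $d=-(1,1,3,5)^T/6$ lies in $K$, and

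$$\langle m,d\rangle=\frac{\sqrt3}2>\sin\frac\pi4.$$

Hence $\omega=1$. The algorithm converges for every constant $\rho>0$, including $\rho=0.99$. Here $K$ is not generating, so Theorem 3.1 gives more for this particular problem than the worst-case value $\rho^*(\Omega)$.

**Example 4.2** (the same parameter can fail). Take $C=\mathbb R^2$, $F=0$, $S=I$, and

$$A(x)=(7x_2-x_1,\,-7x_2-x_1)^T,\qquad T(y)_i=y_i-3\max\{y_i,0\},\quad i=1,2.$$

This $T$ applies to both coordinates the rule that [2] applies to the first. It is $\frac13$-demicontractive, and $\Omega=\{x:x_1\ge7|x_2|\}$. Here $\sin2\theta=7/25$, so Theorem 3.1 gives convergence for every constant $\rho\in(0,25/27)$.

For $\rho>25/27$, run the construction in Theorem 3.2 with the two half-planes defining $\Omega$. Each iterate violates exactly one of them, so (1.4) gives $y^n=x^n+3\rho(P_{H_n}(x^n)-x^n)$. The constructed sequence is therefore an orbit of Algorithm 3.1 for these data. In particular, $\rho=0.99$ gives $\|x^n\|\to\infty$ for a suitable $x^0$.

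**Example 4.3** (the lower bound in (1.6) is attained). Fix $c_0\in(0,1)$ and put $\omega_0=(1-c_0)/(1+c_0)$. For an integer $J\ge2$, let

$$q_J=\frac{1-\omega_0}{1+\omega_0/(J-1)},\qquad s_j=\frac{q_J(1-j/J)}{J-1}\quad(1\le j<J).$$

Then $\sum_js_j=q_J/2$, and $q_J\to1-\omega_0$ as $J\to\infty$.

Let $G_J$ be the symmetric Toeplitz operator on $\ell^2=\ell^2(\{0,1,\dots\})$ with $1$ on the diagonal, $-s_j$ on the $j$th off-diagonals for $1\le j<J$, and zeros elsewhere. Its symbol is $1-q_J(\Phi_J-1)/(J-1)$, where $\Phi_J$ is the Fejér kernel and $0\le\Phi_J\le J$. So its spectrum lies in $[1-q_J,\ 1+q_J/(J-1)]$, an interval whose endpoints have ratio $\omega_0$.

The cone $\Omega_J=\{x:G_J^{1/2}x\ge0\}$ has dual $G_J^{1/2}(\ell^2_+)$. Since $\|u-u'\|\le\|u+u'\|$ for $u,u'\in\ell^2_+$,

$$\omega_0\|m-m'\|^2\le\|m+m'\|^2\quad\forall m,m'\in\Omega_J^+.$$

Let $\Omega=\bigoplus_{J\ge2}\Omega_J$ in the Hilbert direct sum. The same inequality holds on $\Omega^+$, so $c(\Omega)\le c_0$.

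Now let $\rho>(1-\gamma)/(1-\omega_0)$ and $\lambda=2\rho/(1-\gamma)$. Choose $J$ with $\lambda q_J>2$, and then $\zeta>1$ with $\lambda\sum_js_j\zeta^{-j}=1$. In the $J$th summand, consider the unit vectors $m_i=G_J^{1/2}e_i$. Since $G_J$ is invertible, we can define $\xi^0$, and then $\xi^n$, by

$$\langle m_i,\xi^0\rangle=-\lambda\sum_{i<j<J}s_j\zeta^{i-j}\quad(i\ge0),\qquad \xi^{n+1}=\xi^n+\lambda\zeta^nm_n.$$

The choice of $\zeta$ gives $\langle m_n,\xi^n\rangle=-\zeta^n$, and clearly $\|\xi^n\|=O(\zeta^n)$.

Put $H_n=\{x:\langle m_n,x\rangle\ge0\}$ and $x^n=\xi^n\prod_{k<n}(1-\varepsilon_k)$. Then $\|x^n\|\to\infty$ and

$$x^{n+1}=(1-\varepsilon_n)\big(x^n+\lambda(P_{H_n}(x^n)-x^n)\big).$$

The points $x^n$ are distinct, because the last index $i$ with $\langle m_i,x^n\rangle\ne0$ is $n+J-2$. By Lemma 2.4, they form a divergent orbit of (3.7) for a problem satisfying $(A_1)$–$(A_4)$. Therefore

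$$\frac{\rho^*(\Omega)}{1-\gamma}\le\frac1{1-\omega_0}=\frac{1+c_0}{2c_0}.$$

Since $c(\Omega)\le c_0$, comparison with (1.6) shows that $c(\Omega)=c_0$ and that the lower bound is an equality.

**Example 4.4** (demi-closedness cannot replace $(A_4)$). Let $d,e_1,e_2,\dots$ be an orthonormal basis of $\mathcal H$, and let

$$\Omega=\{sd+z:z\perp d,\ s\ge\|z\|\}.$$

This cone is self-dual, so $\omega=1$. Take $C=\mathcal H$, $A=I$, $F=0$ and $S(x)=x+d$. Then $x^*=0$. Fix $\rho_n=\rho>23(1-\gamma)$.

At $x=e_j/3$, the vector $g=2d+e_{j+1}-x$ lies in the interior of $\Omega$, and $-\langle x,g\rangle=\|g\|^2/46$. Hence there is $\chi\in(0,1/10)$, independent of $j$, such that

$$g=2d+e_{j+1}-x\in\Omega,\qquad-\langle x,g\rangle\ge\frac{1-\gamma}{2\rho}\|g\|^2\tag{4.1}$$

whenever $\|x-e_j/3\|\le\chi$. For $x=sd+\zeta e_j$ with $\zeta>0$, define

$$T(x)=\begin{cases}x+\tau_j(P_\Omega(x)-x)&\text{if }s>0,\\ x+(2d+e_{j+1}-x)/\rho&\text{if }s\le0,\ \|x-e_j/3\|\le\chi,\end{cases}$$

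where $0<\tau_j\le\min\{1,1/\rho\}$. At all other points put $T=P_\Omega$. Then $\mathrm{Fix}(T)=\Omega$, and (2.1) holds by (4.1) and the projection inequality.

To check demi-closedness, take a weakly convergent sequence with vanishing residuals. The second formula can apply only finitely often. Along a subsequence on which $T=P_\Omega$, or on which the first formula applies with a fixed $j$, the distance to $\Omega$ tends to zero. Along a subsequence on which the first formula applies with $j\to\infty$, the weak limit is $sd$ with $s\ge0$. In every case the limit lies in $\Omega$.

Choose $\varepsilon_n\le\chi/4$ and $x^0=2d+e_1$. We select the $\tau_j$ inductively. Suppose that $y^n=2d+e_j$ for some $n$. If no corrections were made, the later iterates would follow the segment from $2d+e_j$ to $-d$. They would cross $s=0$, at the point $e_j/3$, and reach $s<-1/4$ after finitely many steps.

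Take $\tau_j$ so small that the corrections from the first formula total less than $\chi/4$ over this number of steps. The first iterate with $s\le0$ then has $s\ge-\chi/4$ and lies within $\chi/4$ of the segment. It is therefore within $\chi$ of $e_j/3$, and its correction gives $y=2d+e_{j+1}$.

Thus $\|x^n\|>1$ infinitely often, although $\omega=1$ and the mappings satisfy all hypotheses of [2].

## 5. Conclusion

Under $(A_1)$–$(A_4)$, the recession cone of the solution set decides whether algorithm (1.3) can be relaxed beyond reflection for every problem with that solution set. This is possible exactly for generating cones, and possible without limit exactly for obtuse cones. The bounds (1.6) are optimal in terms of $c$, and the upper one is the exact threshold for cones with an axis of symmetry. Theorem 3.1 also justifies the parameter used in the experiment of [2]. We have not determined the exact threshold for every cone or the behaviour at the threshold, and we make no claim that larger parameters give faster convergence.

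## References

[1] **Andô T.,** *On fundamental properties of a Banach space with a cone.* Pacific J. Math. **12**, 1163–1169 (1962).

[2] **Anh T.V.,** *An algorithm for solving the variational inequality problem over the solution set of the split variational inequality and fixed point problem* (2025).

[3] **Bauschke H.H. and Borwein J.M.,** *On projection algorithms for solving convex feasibility problems.* SIAM Rev. **38**, 367–426 (1996).

[4] **Cegielski A., Reich S. and Zalas R.,** *Regularity of the product of two relaxed cutters with relaxation parameters beyond two.* arXiv:2502.06642 (2025).

[5] **Combettes P.L. and Madariaga J.I.,** *A geometric framework for stochastic iterations.* arXiv:2504.02761 (2025).

[6] **Constantin P., Grossman E. and Mungan M.,** *Inelastic collisions of three particles on a line as a two-dimensional billiard.* Physica D **83**, 409–420 (1995).

[7] **Goffin J.-L.,** *The relaxation method for solving systems of linear inequalities.* Math. Oper. Res. **5**, 388–414 (1980).

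[8] **Hai N.M., Van L.H.M. and Anh T.V.,** *An algorithm for a class of bilevel variational inequalities with split variational inequality and fixed point problem constraints.* Acta Math. Vietnam. **46**, 515–530 (2021).

[9] **Hicks T.L. and Kubicek J.D.,** *On the Mann iteration process in a Hilbert space.* J. Math. Anal. Appl. **59**, 498–504 (1977).

[10] **Iusem A. and Seeger A.,** *On pairs of vectors achieving the maximal angle of a convex cone.* Math. Program. **104**, 501–523 (2005).

[11] **Kolobov V.I., Reich S. and Zalas R.,** *Finitely convergent iterative methods with overrelaxations revisited.* arXiv:2102.00471 (2021).

[12] **López G., Martín-Márquez V., Wang F. and Xu H.K.,** *Solving the split feasibility problem without prior knowledge of matrix norms.* Inverse Probl. **28**, 085004 (2012).

[13] **Măruşter Ş.,** *The solution by iteration of nonlinear equations in Hilbert spaces.* Proc. Amer. Math. Soc. **63**, 69–73 (1977).

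[14] **Motzkin T.S. and Schoenberg I.J.,** *The relaxation method for linear inequalities.* Canad. J. Math. **6**, 393–404 (1954).

[15] **Novikoff A.B.J.,** *On convergence proofs on perceptrons.* Proc. Sympos. Math. Theory of Automata **12**, 615–622 (1962).

[16] **Tseng P.,** *A modified forward–backward splitting method for maximal monotone mappings.* SIAM J. Control Optim. **38**, 431–446 (2000).
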